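\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\emp}{emp}
\DeclareMathOperator{\llr}{llr}
\DeclareMathOperator{\red}{red}
\newcommand{\question}[1]{\par\medskip\noindent\fbox{\begin{minipage}{0.97\textwidth}\textit{#1}\end{minipage}}\par\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
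\newtheorem{example}[theorem]{Example}

\title{On the Memory of Zeroth Order Projected Gradient Descent:\\ The Final Iterate Can Store Every Step Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A zeroth-order (ZO) method that publishes only its final iterate hides its initialization, its search directions and its trajectory. \citet{gupta} showed that this secrecy cannot replace additive noise, and asked whether ZO randomness can at least amplify such noise. We show that projection can remove the entire benefit, because it writes the step lengths into the final iterate. On the hypercube, with Gaussian directions, $T$ steps and dimension tending to infinity, one decoder recovers all $T$ step lengths in order, for every loss and dataset, whenever they lie in a fixed compact subset of $(0,\infty)$. For step lengths that are of comparable size, have bounded densities, and are independent of each other and of the directions, we construct a random convex set on which dimension $O(T^{1+\lambda})$ suffices, for any fixed $\lambda>0$, accuracy and confidence. Dimension $\Omega(T)$ is necessary. As a consequence, consider clipped ZO-SGD with scalar Gaussian or Laplace noise and a fixed schedule of equal-sized batches that are large relative to the noise. In high enough dimension, on a steep linear loss, its final iterate comes arbitrarily close to the composition bound for publishing the whole run. Without projection, one pass with Laplace noise over the same pair of datasets has privacy loss $O(T^{-1/2})$ at fixed noise scale and fixed $\delta$.
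\end{abstract}

\section{Introduction}

Zeroth-order (ZO) methods can fine-tune a large model with little more memory than inference needs \citep{malladi}. Each step draws a random direction, evaluates the loss along it, and moves by a scalar multiple of that direction. The data enter only through the scalar. \citet{tang} and \citet{zhang} therefore obtain differential privacy (DP) by clipping the scalar and adding noise to it. Their analyses use composition, so they remain valid if every direction and every iterate is published. When only the trained model is published, one would hope for a better guarantee.

\citet{gupta} studied this hidden-state setting without additive noise. They ran ZO gradient descent with a two-point estimator on $[-D,D]^d$, from a secret initialization $\calN(0,\sigma^2I_d)$. For small $\delta$, they proved a lower bound on the privacy loss of the final iterate that grows like $T^{4/3}$ and levels off near $D^2/(2\sigma^2)$. They asked whether a matching upper bound holds. They also left open the following question.

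\question{\textbf{Open Problem:} Does the randomness of a ZO estimator strengthen the privacy that additive noise provides?}

Their proof follows the one coordinate on which the loss depends. We look at the other $d-1$ coordinates. These perform Gaussian random walks that all share the same data-dependent step lengths $a_1,\dots,a_T$. Without projection, the law of their endpoints depends only on $\sum_t a_t^2$. With projection the steps no longer commute, and the endpoints can determine the whole sequence. Our \textbf{contributions} are as follows.

\begin{enumerate}
\item On the hypercube, with $T$ fixed and $d\to\infty$, the final iterate reveals $(a_1,\dots,a_T)$ whenever these lie in a fixed compact subset of $(0,\infty)$ (Theorem~\ref{thm:cube}). This holds for every loss and every oracle that moves in the span of a fixed number of Gaussian directions. It rules out any dimension-free upper bound matching the lower bound of \citet{gupta} (Corollary~\ref{cor:free}).

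\item We determine the dimension that such a memory needs, up to a factor $T^{\lambda}$ for any $\lambda>0$. Suppose the step lengths are of comparable size, have bounded densities, and are independent of each other and of the directions. At fixed accuracy and confidence, a specially built random convex set of dimension $O(T^{1+\lambda})$ stores all of them (Theorem~\ref{thm:recorder}). Every convex set needs dimension $\Omega(T)$, and a hypercube of fixed side needs exponential dimension (Proposition~\ref{prop:lower}).

\item We answer the open problem negatively for projected ZO-SGD in high dimension. For a fixed schedule of equal-sized batches that are large relative to the noise, the final iterate on a steep \emph{linear} loss attains the composition bound up to an arbitrarily small error in $\delta$ (Theorem~\ref{thm:noisy}). The projection is responsible: for one pass with Laplace noise, removing it lowers the privacy loss on the same instance from a constant to $O(T^{-1/2})$ (Proposition~\ref{prop:free}).
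\end{enumerate}

\subsection{Related Work and Existing Results}

\paragraph{Inherent Privacy of ZO Methods.} The closest work is that of \citet{gupta}, whose algorithm, initialization and one-coordinate linear loss we adopt. Later work found positive results for nondegenerate gradients. \citet{wang} analyze directional derivatives along ball-uniform directions. \citet{hu} analyze multiplication by a Wishart matrix, and also show that it can amplify additive vector noise in a single release. These results concern published updates, while ours concern what survives in a final iterate.

\paragraph{Amplification by Iteration.} For first-order methods with Gaussian noise and smooth convex losses, hiding the iterates protects early records on every convex set \citep{fmtt}, and a bounded domain caps the privacy loss \citep{at}. \citet{chien} prove a convergent bound for ZO methods that combine scalar and isotropic noise, with a saturation time that grows with $d$. Theorem~\ref{thm:noisy} shows that, with scalar noise alone, the protection of early records can fail once $d$ is slightly superlinear in $T$. We know of no earlier lower bound matching composition for the final iterate of a noisy ZO method with secret directions.

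\paragraph{Storing a Run in the Final Iterate.} \citet{annamalai} and \citet{steinke} show that the final iterate of DP-SGD can leak as much as its trajectory. The former uses a non-convex loss that accumulates the likelihood ratio. The latter use an expanding update that shifts the history through the coordinates. Convex losses that write information into auxiliary coordinates appear in generalization lower bounds \citep{ssk}. In our privacy lower bounds the loss is linear, and all storage is done by a Euclidean projection onto a fixed convex set. Our construction borrows three classical ideas: delay embedding \citep{takens}, the Bloom filter \citep{bloom}, and reassembling a random string from its short substrings \citep{dfs}.

\section{Problem Setting and Preliminaries}

\paragraph{Notation.} We write $\norm{\cdot}$ for the Euclidean norm, $\{v\}_j$ for coordinate $j$ of $v$, and $\Pi_\calC$ for the projection onto a closed convex set $\calC$. The standard normal distribution function is $\Phi$, and $\varphi_a$ is the density of $\calN(0,a^2)$. The empirical law of the coordinates of $w$ is $\emp(w)$, and $W_1$ is the Wasserstein distance on $\R$. Ties between minimizers are broken lexicographically. For laws $P,Q$, or random variables with these laws, let
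\[
H_\varepsilon(P\|Q)=\sup_S\big(P(S)-e^\varepsilon Q(S)\big).
\]
The supremum is unchanged if events are replaced by tests with values in $[0,1]$.

\paragraph{Problem Setting.} A dataset $\calX=(x_1,\dots,x_n)$ defines the objective $f(w)=\frac1n\sum_i\ell(w;x_i)$. Two datasets are neighbours if they differ in one entry.

\begin{definition}[Differential Privacy \citep{dmns}]
An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $H_\varepsilon(\mathcal A(\calX')\|\mathcal A(\calX))\le\delta$ for all neighbours $\calX,\calX'$.
\end{definition}

\paragraph{Projected ZO Descent.} We study Algorithm~\ref{alg}, and write $w_T^{\calX}$ for its output on $\calX$.

\begin{algorithm}[h]
\caption{Projected ZO Descent with Hidden States}
\label{alg}
Draw $w_0\sim\calN(0,\sigma^2I_d)$, where $\sigma\ge0$\;
\For{$t=1,\dots,T$}{
Obtain $U_t$ from the oracle and set $w_t=\Pi_\calC(w_{t-1}-\eta U_t)$\;
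}
Publish $w_T$ only\;
\end{algorithm}

\begin{definition}
A \emph{Gaussian-span oracle} with $q$ directions returns $U_t=\sum_{i=1}^q\{y_t\}_iZ_{t,i}$. The $Z_{t,i}\sim\calN(0,I_d)$ are independent of each other and of $w_0$. The coefficients $y_t\in\R^q$ are arbitrary random variables, which may depend on the data, the iterates and the directions. We call $a_t=\eta\norm{y_t}$ the \emph{step length}, and write $a=(a_1,\dots,a_T)$.
\end{definition}

\begin{example}
\label{ex:oracles}
The estimators SPSA, FD and SP considered by \citet{gupta} have $q=1$ and coefficients
\[
\frac{f(w+\xi Z)-f(w-\xi Z)}{2\xi},\qquad \frac{f(w+\xi Z)-f(w)}{\xi},\qquad \frac{f(w+\xi Z)}{\xi}.
\]
(Their SP has an extra factor $d$, which we absorb into $\eta$.) An average of $q$ independent copies is a Gaussian-span oracle with $q$ directions. Minibatching, clipping, scalar noise and normalizing $Z$ change only the coefficients, so the class also contains the oracles of \citet{tang} and of DPZero \citep{zhang}.
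\end{example}

\section{Memory of the Hypercube}

We begin with the constraint set used by \citet{gupta}.

\begin{theorem}
\label{thm:cube}
Fix $T,q\ge1$, $D>0$, $\sigma\ge0$, $0<\alpha<A$ and $\kappa>0$. There are constants $c,C>0$ and, for each $d$, a decoder $\hat a:[-D,D]^d\to\R^T$, depending only on these parameters, with the following property. For every step size, loss, dataset and Gaussian-span oracle with $q$ directions, Algorithm~\ref{alg} on $\calC=[-D,D]^d$ satisfies
\[
\PP\big[a\in[\alpha,A]^T\text{ and }\norm{\hat a(w_T)-a}_\infty>\kappa\big]\le Ce^{-cd}.
\]
\end{theorem}

The proof uses a one-dimensional fact. Let $\pi$ be the projection of $\R$ onto $[-D,D]$. For deterministic $a\in(0,\infty)^T$, set $\mu_0=\calN(0,\sigma^2)$ and let $\mu_t$ be the image of $\mu_{t-1}*\calN(0,a_t^2)$ under $\pi$. Write $\mu^a=\mu_T$, and let $\mu^\circ$ be the image of $\mu_0$ under $\pi$.

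\begin{lemma}
\label{lem:inj}
The map $a\mapsto\mu^a$ is injective on $(0,\infty)^T$, and it never takes the value $\mu^\circ$.
\end{lemma}

\begin{proof}
The function $p_t=\mu_{t-1}*\varphi_{a_t}$ is real-analytic on $\R$, and it is the density of $\mu_t$ on $(-D,D)$. Hence $\mu_t$ determines $p_t$ on all of $\R$. For $t\ge2$ the law $\mu_{t-1}$ is supported on $[-D,D]$, so $\varphi_{a_t}(x+D)\le p_t(x)\le\varphi_{a_t}(x-D)$ for $x\ge D$. Therefore
\[
\lim_{x\to\infty}x^{-2}\ln p_t(x)=-\frac1{2a_t^2}.
\]
This determines $a_t$, and dividing characteristic functions then determines $\mu_{t-1}$. We repeat this down to $p_1$, a Gaussian density of variance $\sigma^2+a_1^2$, which determines $a_1$.

Suppose that $\mu^a=\mu^\circ$. No $\mu_t$ with $t\ge1$ has an atom at $0$, so $\sigma>0$ and $p_T=\varphi_\sigma$. For $T=1$ this contradicts $a_1>0$. For $T\ge2$ it forces $a_T=\sigma$ and makes $\mu_{T-1}$ the point mass at $0$, which is also impossible.
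\end{proof}

Identifying an unknown Gaussian variance from a support condition is a known device in deconvolution \citep{svb}. Here the projection restores the support condition after every step, so the device can be iterated.

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
Absorb $\eta$ into the coefficients. For deterministic $y\in(\R^q)^T$, let $a(y)=(\norm{y_t})_t$, and let $w(y)$ be the final iterate with the coefficients frozen at $y$. Let $Y$ be the compact set on which $a(y)\in[\alpha,A]^T$. For $y\in Y$, the coordinates of $w(y)$ are i.i.d.\ with law $\mu^{a(y)}$. Since $\pi$ is 1-Lipschitz,
\begin{equation}
\label{eq:lip}
|\{w(y)\}_j-\{w(y')\}_j|\le S_j\max_t\norm{y_t-y'_t},\qquad S_j=\sum_{t=1}^T\Big(\sum_{i=1}^q\{Z_{t,i}\}_j^2\Big)^{1/2},
\end{equation}
and $\EE S_j\le T\sqrt q$. In particular $a\mapsto\mu^a$ is continuous in $W_1$. By Lemma~\ref{lem:inj} and compactness, there is $\tau>0$ such that, for $a,a'\in[\alpha,A]^T$,
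\begin{equation}
\label{eq:gap}
W_1(\mu^a,\mu^\circ)>2\tau,\qquad\text{and}\qquad W_1(\mu^a,\mu^{a'})>2\tau\ \text{ if }\norm{a-a'}_\infty\ge\kappa .
\end{equation}

Take a finite net in $Y$ of radius $\tau/(6T\sqrt q)$ for the metric $\max_t\norm{y_t-y'_t}$. Its size does not depend on $d$. By a Chernoff bound and Lemma~\ref{lem:dkw}, with probability at least $1-Ce^{-cd}$ we have $d^{-1}\sum_jS_j\le2T\sqrt q$, and $W_1(\emp(w(y)),\mu^{a(y)})\le\tau/2$ at every net point. By \eqref{eq:lip}, moving to the nearest net point then changes the empirical law by at most $\tau/3$ and $\mu^{a(y)}$ by at most $\tau/6$. Thus
\begin{equation}
\label{eq:unif}
\sup_{y\in Y}W_1\big(\emp(w(y)),\mu^{a(y)}\big)\le\tau .
\end{equation}
Being uniform, this bound applies to the realized coefficients whenever they lie in $Y$, however they depend on the directions. Let $\hat a(w)$ minimize $W_1(\emp(w),\mu^{a'})$ over $a'\in[\alpha,A]^T$. Then $W_1(\mu^{\hat a(w_T)},\mu^a)\le2\tau$, and \eqref{eq:gap} gives the claim.
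\end{proof}

The decoder does not need to know the loss. For SP, for example, $\xi a_t/\eta$ is the absolute value of the loss queried at step $t$, so the decoder reads the training curve from the final weights. For the instance of \citet{gupta} we obtain the following.

\begin{corollary}
\label{cor:free}
Fix $T,n,q\ge1$, $\eta,\xi,L,D>0$ and $\sigma\ge0$. Let the oracle average $q$ independent copies of an estimator from Example~\ref{ex:oracles}, and let $\ell(w;x)=Lx\{w\}_1$ for $x\in[-1,1]$. For every $\delta<1$ there is $c>0$ such that, for all large $d$, Algorithm~\ref{alg} on $[-D,D]^d$ is not $(cd,\delta)$-DP.
\end{corollary}

\begin{proof}
Let $\calX=(0,\dots,0)$ and $\calX'=(1,0,\dots,0)$. Under $\calX'$ the step lengths are almost surely positive. They depend only on first coordinates, so their law does not depend on $d$. Choose $\alpha,A$ with $\PP[a\in[\alpha,A]^T]>\delta$, take $\tau$ as above, and let $S=\{w:W_1(\emp(w),\mu^\circ)>\tau\}$. By \eqref{eq:gap} and \eqref{eq:unif}, $\liminf_d\PP[w_T^{\calX'}\in S]>\delta$. Under $\calX$ the output is $\Pi_\calC(w_0)$, so Lemma~\ref{lem:dkw} gives $\PP[w_T^\calX\in S]\le2e^{-2cd}$ for some $c>0$.
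\end{proof}

For SPSA and FD, the lower bound of \citet{gupta} requires $\delta\le1/48$ and does not grow with $d$. Their random-initialization theorem does not cover SP.

\section{Memory in Nearly Linear Dimension}

Theorem~\ref{thm:cube} gives no bound on the dimension in terms of $T$. For comparison, suppose that the initialization and directions are public and there is no projection. With one direction per step, linear algebra then recovers every coefficient as soon as $d\ge T$.

\question{With secret directions, how many dimensions does a convex set need in order to store $T$ step lengths?}

We answer this for step lengths that are themselves noisy, as they are in a private method. The next definition describes the coordinates on which the loss does not depend, after a change of scale.

\begin{definition}
A \emph{$\kappa$-regular walk} on a closed convex set $\calK\subseteq\R^d$ is a process
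\[
w_0\sim\calN(0,\sigma^2I_d),\qquad w_t=\Pi_\calK(w_{t-1}+a_tZ_t),\qquad Z_t\sim\calN(0,I_d),
\]
where $w_0,Z_1,\dots,Z_T,a_1,\dots,a_T$ are independent and each $a_t$ has a density on $[1,3]$ bounded by $1/\kappa$. A \emph{$(\kappa,\beta)$-recorder} is a pair $(\calK,\hat a)$, drawn at random from a finite list independently of these variables, such that
\[
\PP\big[\norm{\hat a(w_T)-a}_\infty>\kappa\big]\le\beta
\]
for every admissible choice of the laws of $a_1,\dots,a_T$.
\end{definition}

\begin{theorem}
\label{thm:recorder}
For every $\lambda>0$ and $\sigma\ge0$ there is $C$ such that, for all $T\ge1$ and $\kappa,\beta\in(0,1/2]$, a $(\kappa,\beta)$-recorder with compact $\calK$ exists in every dimension
\[
d\ge C\,T^{1+\lambda}(\kappa\beta)^{-9}.
\]
\end{theorem}

The full proof is in Appendix~\ref{app:recorder}. It has three parts.
\begin{enumerate}
\item A constant number $k$ of \emph{gauges} respond to the step lengths and forget them at very different rates. Given the earlier past, their joint state is a bi-Lipschitz function of the last $k$ step lengths. The $T$ visited states are therefore distinct already at resolution $T^{-O(1/k)}$.
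\item These states lie on a strictly convex surface, so a half-space can detect a visit to a small cap. A visit pushes a few \emph{register} coordinates upward, and the projection never pulls them back. Hashing caps to registers gives a Bloom filter of the visited states.
\item With high probability, each visited state after the first $k$ has only one possible predecessor among the visited states. The decoder starts from the final state and walks backwards.
\end{enumerate}
The randomness of the step lengths is thus what allows the decoder to put them in order. The exponent of $T$ cannot be lowered below one, and the hypercube is far from achieving it.

\begin{proposition}
\label{prop:lower}
Let $T\ge2$ and $\kappa,\beta\le1/4$. Every $(\kappa,\beta)$-recorder has $d\ge(T-1)/(16\kappa^2)$. If its set is always $[-D,D]^d$, then $d\ge\frac12\Phi(2D)^{-(T-1)}$.
\end{proposition}

\begin{proof}
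Let $a_1$ be uniform on $[1,1+\kappa]$, and let $a_2,\dots,a_T$ be uniform on $[1,3]$. Define a second walk $w'$ with the same randomness, except that $a'_1=a_1+4\kappa$. The decoder distinguishes the two cases with error at most $1/4$ in each. So the total variation distance between the laws of $w_T$ and $w'_T$, averaged over $\calK$, is at least $1/2$.

Fix $\calK$. We have $\norm{w_1-w'_1}\le4\kappa\norm{Z_1}$. Condition on $w_0$, $Z_1$ and $a$, apply Lemma~\ref{lem:pabi}, and use the convexity of the KL divergence. This gives $\mathrm{KL}(w_T\|w'_T)\le8\kappa^2d/(T-1)$. Pinsker's inequality now yields $1/4\le4\kappa^2d/(T-1)$.

On the hypercube, coordinate $j$ of the two walks agrees from the first time $t\ge2$ at which $\{Z_t\}_j\ge2D$. The total variation distance is therefore at most $d\,\Phi(2D)^{T-1}$.
\end{proof}

\section{Privacy of Noisy ZO-SGD}

We now return to the open problem. Let $B_1,\dots,B_T\subseteq[n]$ be batches of a common size $b$. They may be deterministic, or random and independent of the data and of all other randomness. Normalize the clipping threshold so that $\clip$ is the projection onto $[-1,1]$. Following \citet{tang} and \citet{zhang}, take $U_t=y_tZ_t$ with $Z_t\sim\calN(0,I_d)$ and
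\begin{equation}
\label{eq:dpzo}
y_t=\frac1b\bigg(\sum_{j\in B_t}\clip\Big(\frac{\ell(w_{t-1}+\xi Z_t;x_j)-\ell(w_{t-1}-\xi Z_t;x_j)}{2\xi}\Big)+N_t\bigg).
\end{equation}
The $N_t$ are i.i.d., either $\calN(0,\nu^2)$ or Laplace with scale $\nu$. Put $\Lambda=2\max\{\nu^{-1},\nu^{-2}\}$.

Fix a record $i$ that lies in at most $E\ge1$ batches. Let $Q$ be the law of $(N_t)_{t\le T}$, let $P$ be the law of $(N_t-2\cdot\mathbf 1\{i\in B_t\})_{t\le T}$, and define
\[
\delta_i(\varepsilon)=H_\varepsilon(P\|Q).
\]
For a deterministic schedule this is the \emph{composition bound}. Changing record $i$ shifts the sum in \eqref{eq:dpzo} by at most $2$, and only when $i\in B_t$. By the composition theorem for trade-off functions \citep{drs}, the two runs have $H_\varepsilon\le\delta_i(\varepsilon)$ for every loss, even if $w_0$ and all $Z_t$ and $y_t$ are published. With Gaussian noise and exactly $E$ participations, $\delta_i$ is the curve of $(2\sqrt E/\nu)$-Gaussian DP.

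\question{Can this bound be improved when the initialization, the directions and the intermediate iterates are all secret?}

\begin{theorem}
\label{thm:noisy}
Let $\beta\in(0,1/2]$ and assume $\PP[|N_1|>b/2-2]\le\beta/T$. Let $\ell(w;x)=Lx\{w\}_1$ with $L\ge T/\beta$. Let $\calX=(1,\dots,1)$, and let $\calX'$ have its $i$th entry changed to $-1$. Then Algorithm~\ref{alg} with the oracle \eqref{eq:dpzo} satisfies
\[
H_\varepsilon\big(w_T^{\calX'}\,\big\|\,w_T^{\calX}\big)\ge\delta_i(\varepsilon)-11e^\varepsilon\beta\qquad\text{for all }\varepsilon\ge0
\]
in each of the following cases.
\begin{enumerate}
\item[(a)] $\calC=[-D,D]^d$ for any $D>0$, and $d$ is large enough in terms of the other parameters.
\item[(b)] $d\ge C\,T^{1+\lambda}(bE\Lambda/\beta^3)^9$, and $\calC$ is a suitable compact convex set. Here $\lambda>0$ is arbitrary and $C$ depends only on $\lambda$ and $\sigma/\eta$.
\end{enumerate}
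\end{theorem}

\begin{proof}
Set $v_t=\sgn(\{Z_t\}_1)N_t$ under $\calX$, and $v_t=\sgn(\{Z_t\}_1)N_t-2\cdot\mathbf 1\{i\in B_t\}$ under $\calX'$. The noise is symmetric, so $v\sim Q$ and $v\sim P$ respectively. Let $\mathcal G$ be the event that $L|\{Z_t\}_1|\ge1$ and $|N_t|\le b/2-2$ for all $t$. Then $\PP[\mathcal G]\ge1-2\beta$. The difference quotient of a record $x$ is $Lx\{Z_t\}_1$, so on $\mathcal G$ every term is clipped to $\pm1$ and
\[
2|y_t|=2+2v_t/b\in[1,3].
\]

Put $\kappa=\beta^2/(bE\Lambda)$. The assumption on $b$ implies $b\ge\nu$, so $\kappa\le1/2$. We claim that there is one function $\hat v$ of $w_T$ such that, under each dataset,
\begin{equation}
\label{eq:vhat}
\PP\big[\norm{\hat v-v}_\infty>b\kappa/2\big]\le4\beta .
\end{equation}
In case (a), this is Theorem~\ref{thm:cube} with range $[\eta/2,3\eta/2]$ and accuracy $\eta\kappa/2$.

In case (b), take a $(\kappa,\beta)$-recorder $(\calK,\hat a)$ in dimension $d-1$ with initial scale $2\sigma/\eta$, and let $\calC=[-1,1]\times\frac\eta2\calK$. The coefficients $y_t$ depend only on the schedule, the noise and the first coordinates of the directions. Condition on the schedule and on $\mathcal G$, which is an intersection of independent events, one for each step. The variables $2|y_t|$ are then independent, with densities at most $b/(2\nu)\le1/\kappa$. Multiplying the last $d-1$ coordinates of each $Z_t$ by $-\sgn(y_t)$ gives standard Gaussian vectors independent of all these variables. So the last $d-1$ coordinates of $2w_t/\eta$ form a $\kappa$-regular walk on $\calK$ with step lengths $2|y_t|$. The two failure probabilities given $\mathcal G$, one for each dataset, have expected sum at most $2\beta$. We fix a pair $(\calK,\hat a)$ for which the sum is at most $2\beta$, and \eqref{eq:vhat} follows.

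Let $p$ be the density of $N_1$. The log-likelihood ratio of $P$ to $Q$ is
\[
\llr(v)=\ln\EE_{B}\exp\Big(\sum_{t:\,i\in B_t}\ln\frac{p(v_t+2)}{p(v_t)}\Big).
\]
Each summand is $\Lambda$-Lipschitz, so $\llr$ is $E\Lambda$-Lipschitz for $\norm{\cdot}_\infty$. Define the test $\phi(v)=\min\{1,(\llr(v)-\varepsilon)_+/\beta\}$. Then
\[
\EE_P\phi-e^\varepsilon\EE_Q\phi=\EE_P\big[\phi\cdot(1-e^{\varepsilon-\llr})\big]\ge\EE_P\big[(1-e^{\varepsilon-\llr})_+\big]-\beta=\delta_i(\varepsilon)-\beta .
\]
If $\norm{\hat v-v}_\infty\le b\kappa/2$, then $|\phi(\hat v)-\phi(v)|\le\beta$. By \eqref{eq:vhat}, replacing $v$ with $\hat v$ changes each of the two expectations by at most $5\beta$. The test $\phi(\hat v)$ therefore gives the lower bound $\delta_i(\varepsilon)-\beta-5\beta(1+e^\varepsilon)$.
\end{proof}

We make three comments on this theorem.
\begin{enumerate}
\item The batch condition holds if $b\ge4+2\nu\sqrt{2\ln(2T/\beta)}$ for Gaussian noise, or $b\ge4+2\nu\ln(T/\beta)$ for Laplace noise. With batches of this order and $\nu,E,\beta,\sigma/\eta$ fixed, dimension $O(T^{1+\lambda})$ suffices for every $\lambda>0$.
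\item The record may be used only in the first step. For first-order projected SGD with Gaussian noise and a linear loss, the R\'enyi divergences for such a record are $O(1/T)$ on every convex set \citep{fmtt}. Here the later steps give it essentially no protection.
\item The large slope $L$ only serves to saturate the clipping, so that the sensitivity assumed by the composition bound is attained.
\end{enumerate}

Finally, we show that secret directions do amplify privacy when the projection is removed.

\begin{proposition}
\label{prop:free}
Consider \eqref{eq:dpzo} with Laplace noise and deterministic disjoint batches. Let $\delta\in(0,1)$, assume $T\ge16e^{2/\nu}\ln(2/\delta)$, and put $\varepsilon_T=16\sqrt{e^{2/\nu}\ln(4/\delta)/T}$.
\begin{enumerate}
\item[(i)] If $\calC=\R^d$, the instance of Theorem~\ref{thm:noisy} has $H_{\varepsilon_T}\le\delta$ in both directions, for every $d$.
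\item[(ii)] If $\calC=\R^d$ and $b=1$, Algorithm~\ref{alg} is $(\varepsilon_T,\delta)$-DP for every linear loss and every $d$.
\item[(iii)] If $\calC=[-D,D]^d$, $b=1$ and $\delta<e^{-1/\nu}(\cosh(1/\nu)-e^\varepsilon)$, then for some linear loss and all large $d$, Algorithm~\ref{alg} is not $(\varepsilon,\delta)$-DP.
\end{enumerate}
\end{proposition}

\begin{proof}
For a linear loss, $y_t$ does not depend on $w_{t-1}$. The vectors $y_tZ_t$ are thus independent outputs of one randomizer applied to the batches. Without projection, $w_T=w_0-\eta\sum_ty_tZ_t$ is a post-processing of these outputs in shuffled order. The randomizer is $(2/\nu,0)$-DP on batches that differ in one record. In (i) only two batch contents occur, and they differ in one record. In (ii) any two batches differ in at most one record. Lemma~\ref{lem:shuffle} gives both claims.

For (iii), take $\ell(w;x)=Lx\{w\}_1$ and let the record used at step $t$ be $1$ or $0$. As $L\to\infty$, the probability that $a_t>\eta$ tends to $\PP[|1+N_t|>1]=e^{-1/\nu}\cosh(1/\nu)$ in the first case. It equals $e^{-1/\nu}$ in the second. Fix a large $L$. The law of $a$ is absolutely continuous and does not depend on $d$. So Theorem~\ref{thm:cube}, with $\alpha,\kappa$ small and $A,d$ large, approximates both probabilities arbitrarily well by those of $\{\hat a(w_T)\}_t>\eta$.
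\end{proof}

The threshold in (iii) does not depend on $T$. Projecting onto a hypercube therefore raises the worst-case privacy loss over linear losses by a factor $\Omega(\sqrt T)$, for fixed $\nu$, small fixed $\delta$ and large enough $d$.

\section{Conclusion and Open Problems}

A ZO step scales all coordinates by one data-dependent number, and a convex projection can keep a record of that number. In high dimension, a privacy analysis of scalar-noise ZO-SGD that covers all convex sets and all linear losses therefore cannot improve on composition, for the fixed schedules of Theorem~\ref{thm:noisy}. Several questions remain.
\begin{enumerate}
\item The set in Theorem~\ref{thm:recorder} is artificial and its constant is very large. How much do the hypercube and other common sets store when $d$ is polynomial in $T$?
\item Theorem~\ref{thm:noisy} uses equal-sized batches to fix the sign of the noisy sum. Does an exact statement hold for the Poisson sampling used by \citet{tang}?
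\item What dimension is needed to store arbitrary, rather than noisy, step lengths?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem[Altschuler and Talwar(2022)]{at} J.~Altschuler and K.~Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. In \emph{NeurIPS}, 2022.

\bibitem[Annamalai(2024)]{annamalai} M.~S.~M.~S. Annamalai. It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss. In \emph{AISec}, 2024.

\bibitem[Bloom(1970)]{bloom} B.~H. Bloom. Space/time trade-offs in hash coding with allowable errors. \emph{Communications of the ACM}, 13(7), 1970.

\bibitem[Boucheron et~al.(2013)]{blm} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Chien et~al.(2026)]{chien} E.~Chien, W.-N. Chen, and P.~Li. Privacy amplification in differentially private zeroth-order optimization with hidden states. In \emph{ICML}, 2026. arXiv:2506.00158.

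\bibitem[Dong et~al.(2022)]{drs} J.~Dong, A.~Roth, and W.~J. Su. Gaussian differential privacy. \emph{Journal of the Royal Statistical Society, Series B}, 84(1), 2022.

\bibitem[Dwork et~al.(2006)]{dmns} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem[Dyer et~al.(1994)]{dfs} M.~Dyer, A.~Frieze, and S.~Suen. The probability of unique solutions of sequencing by hybridization. \emph{Journal of Computational Biology}, 1(2), 1994.

\bibitem[Feldman et~al.(2018)]{fmtt} V.~Feldman, I.~Mironov, K.~Talwar, and A.~Thakurta. Privacy amplification by iteration. In \emph{FOCS}, 2018.

\bibitem[Feldman et~al.(2021)]{fmt} V.~Feldman, A.~McMillan, and K.~Talwar. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. In \emph{FOCS}, 2021. arXiv:2012.12803.

\bibitem[Gupta et~al.(2025)]{gupta} D.~Gupta, M.~Razaviyayn, and V.~Sharan. On the inherent privacy of zeroth order projected gradient descent. In \emph{AISTATS}, 2025. arXiv:2507.05610.

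\bibitem[Hu et~al.(2026)]{hu} Y.~Hu, J.~D\"ungler, B.~Sch\"olkopf, and A.~Sanyal. LoRA and privacy: When random projections help (and when they don't). arXiv:2601.21719, 2026.

\bibitem[Malladi et~al.(2023)]{malladi} S.~Malladi, T.~Gao, E.~Nichani, A.~Damian, J.~D. Lee, D.~Chen, and S.~Arora. Fine-tuning language models with just forward passes. In \emph{NeurIPS}, 2023.

\bibitem[Massart(1990)]{massart} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18(3), 1990.

\bibitem[Schliserman et~al.(2024)]{ssk} M.~Schliserman, U.~Sherman, and T.~Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. arXiv:2401.12058, 2024.

\bibitem[Schwarz and Van~Bellegem(2010)]{svb} M.~Schwarz and S.~Van~Bellegem. Consistent density deconvolution under partially known error distribution. \emph{Statistics \& Probability Letters}, 80, 2010.

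\bibitem[Steinke et~al.(2024)]{steinke} T.~Steinke, M.~Nasr, A.~Ganesh, et~al. The last iterate advantage: Empirical auditing and principled heuristic analysis of differentially private SGD. arXiv:2410.06186, 2024.

\bibitem[Takens(1981)]{takens} F.~Takens. Detecting strange attractors in turbulence. In \emph{Dynamical Systems and Turbulence}, Lecture Notes in Mathematics 898, 1981.

\bibitem[Tang et~al.(2024)]{tang} X.~Tang, A.~Panda, M.~Nasr, S.~Mahloujifar, and P.~Mittal. Private fine-tuning of large language models with zeroth-order optimization. arXiv:2401.04343, 2024.

\bibitem[Wang and Tang(2026)]{wang} J.~Wang and Y.~Tang. Differentially private distributed optimization via the intrinsic randomness of zeroth-order estimators: Sampling geometry, convergence, and privacy guarantees. arXiv:2611.01373, 2026.

\bibitem[Zhang et~al.(2024)]{zhang} L.~Zhang, B.~Li, K.~K. Thekumparampil, S.~Oh, and N.~He. DPZero: Private fine-tuning of language models without backpropagation. In \emph{ICML}, 2024.

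\end{thebibliography}

\appendix

\section{Useful Inequalities}

\begin{lemma}[\citealp{massart}]
\label{lem:dkw}
The empirical distribution function of $d$ i.i.d.\ real samples is within $x$ of the true one in supremum norm, except with probability $2e^{-2dx^2}$. For laws on $[-D,D]$, the $W_1$ distance is then at most $2Dx$.
\end{lemma}

\begin{lemma}
\label{lem:gauss}
For $u\in\R^m$, $a,x>0$ and $Z\sim\calN(0,I_m)$,
\[
\PP\Big[\big|\norm{u+aZ}-\sqrt{\norm u^2+a^2m}\,\big|>a(1+x)\Big]\le2e^{-x^2/2}.
\]
\end{lemma}

This is Gaussian concentration for an $a$-Lipschitz function. The Gaussian Poincar\'e inequality puts its mean within $a$ of its root mean square \citep[see][]{blm}.

\begin{lemma}[\citealp{fmtt}]
\label{lem:pabi}
Let $\calK$ be closed and convex, and let $a_1,\dots,a_N\ge1$ be deterministic. Run $N$ steps of $w\mapsto\Pi_\calK(w+a_tZ_t)$, with independent standard Gaussian $Z_t$, from two points $u,u'$. The KL divergence between the two final laws is at most $\norm{u-u'}^2/(2N)$.
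\end{lemma}

\begin{lemma}[\citealp{fmt}, Theorem 3.1, simplified]
\label{lem:shuffle}
Suppose a randomizer is $(\varepsilon_0,0)$-DP for every pair of inputs in its domain. Apply it independently to $T\ge16e^{\varepsilon_0}\ln(2/\delta)$ inputs and shuffle the outputs uniformly. The result is $(\varepsilon,\delta)$-DP with $\varepsilon=16\sqrt{e^{\varepsilon_0}\ln(4/\delta)/T}$.
\end{lemma}

\section{Proof of Theorem~\ref{thm:recorder}}
\label{app:recorder}

Fix an integer $k\ge2$ with $8/(k-1)\le\lambda/2$. In this appendix, $c$ and $C$ are positive constants that depend only on $k$ and $\sigma$ and may change from line to line. Let $I=[1,3]$ and $J=[-1/4,1/4]$.

\subsection{The Gauges}

A Gaussian step of length $a$ changes the normalized norm $r$ of a large block of coordinates to about $\sqrt{r^2+a^2}$. We call the map $r\mapsto\sqrt{r^2+a^2}$, applied to each entry of a vector, a \emph{kick}. A gauge is a pair of block norms confined to
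\[
G_\rho=\{(r,r')\in[0,\infty)^2:(r+\rho)^2+r'^2\le4\rho^2\}.
\]
Let $\theta(s)=(1,e^s)/\sqrt{1+e^{2s}}$ and $(f(s),g(s))=2\theta(s)-(1,0)$. On $J$ we have $f,g>0$ and $f'<0<g'$, and the point $\rho(f(s),g(s))$ lies on the circular boundary of $G_\rho$. Kick this point with $a\in I$. Seen from the centre $(-\rho,0)$, the result has log-slope
\[
\psi_\rho(s,a)=\ln\sqrt{a^2+\rho^2g(s)^2}-\ln\Big(\rho+\sqrt{a^2+\rho^2f(s)^2}\Big).
\]
We represent the starting point $(\sigma,\sigma)$ by the symbol $s=*$. Its kick has log-slope $\psi_\rho(*,a)=-\ln(1+\rho/\sqrt{a^2+\sigma^2})$.

The function $\psi_\rho(s,a)$ is jointly smooth near $\rho=0$, and Taylor expansion gives
\[
\psi_\rho(s,a)=-\frac\rho a+\frac{\rho^2}{2a^2}\big(1+g(s)^2-f(s)^2\big)+O(\rho^3)\qquad\text{in }C^1(J\times I).
\]
Moreover $gg'-ff'>0$ on $J$. Hence there is $M=M(\sigma)\ge1$ such that, for all small enough $\rho$, the function $\psi_\rho$ takes values in $J$ and
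\begin{equation}
\label{eq:der}
\frac\rho M\le\partial_a\psi_\rho\le M\rho\ \text{ on }(J\cup\{*\})\times I,\qquad\quad \frac{\rho^2}M\le\partial_s\psi_\rho\le M\rho^2\ \text{ on }J\times I .
\end{equation}
Fix $\rho\le1/4$ in this range with $k!\,M^{2k^2}\rho^2\le1/2$. Put $\rho_j=\rho^j$ and $G=\prod_{j=1}^kG_{\rho_j}\subset\R^{2k}$. Note that $M^3\rho_j^2\le1/2$ for all $j$.

For $s\in J^k$, define
\[
\bar r(s)=\big(\rho_jf(\{s\}_j),\rho_jg(\{s\}_j)\big)_{j\le k},\qquad \Psi_a(s)=\big(\psi_{\rho_j}(\{s\}_j,a)\big)_{j\le k}.
\]
Also let $\bar r(*)=(\sigma,\dots,\sigma)$ and $\Psi_a(*)=(\psi_{\rho_j}(*,a))_j$. By \eqref{eq:der}, $\Psi_a$ is $\frac12$-Lipschitz on $J^k$.

Let $Q_a$ be a kick followed by $\Pi_G$. In each gauge, the kick of $\bar r(s)$ lies outside the disc, and its radial projection onto the disc lies in the positive quadrant. Thus
\begin{equation}
\label{eq:conj}
Q_a(\bar r(s))=\bar r(\Psi_a(s))\qquad\text{for }s\in J^k\cup\{*\}.
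\end{equation}
Points of $G$ have entries at most $1/2$, and $a\ge1$, so $Q_a$ is $\frac12$-Lipschitz on $G$.

For $v\in I^l$, write $\Psi_v=\Psi_{v_l}\circ\dots\circ\Psi_{v_1}$.

\begin{lemma}
\label{lem:bilip}
For $1\le l\le k$, $s\in J^k\cup\{*\}$ and $v,v'\in I^l$, we have $\norm{\Psi_v(s)-\Psi_{v'}(s)}\ge c\norm{v-v'}$.
\end{lemma}

\begin{proof}
The first $l$ coordinates of the difference equal $H(v-v')$, where $H$ is the $l\times l$ Jacobian averaged over the segment from $v'$ to $v$. By the chain rule and \eqref{eq:der},
\[
M^{-l}\rho^{j(1+2(l-i))}\le H_{ji}\le M^l\rho^{j(1+2(l-i))}.
\]
In the expansion of $\det H$, the term of a permutation $\varpi$ has absolute value within a factor $M^{l^2}$ of $\rho^{e(\varpi)}$, where $e(\varpi)=\sum_jj(1+2l-2\varpi(j))$. The identity uniquely maximizes $\sum_jj\varpi(j)$, so $e(\varpi)\ge e(\mathrm{id})+2$ for every other $\varpi$. By the choice of $\rho$, the other terms together are at most half of the identity term in absolute value. Hence $\det H\ge c$. The entries of $H$ are bounded, so Cramer's rule gives $\norm{H^{-1}}\le C$.
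\end{proof}

\subsection{Predecessors Are Unique}

The \emph{ideal orbit} is $s_0=*$ and $s_t=\Psi_{a_t}(s_{t-1})$. A \emph{$\Delta$-collision} is a pair $(t,u)$ with $k<t\le T$, $1\le u\le T$ and $u\ne t-1$, such that $\norm{\Psi_{a'}(s_u)-s_t}\le\Delta$ for some $a'\in I$.

\begin{lemma}
\label{lem:coll}
For $0<\Delta\le\kappa$, a $\Delta$-collision exists with probability at most $C(T^2\Delta^{k-1}\kappa^{-k}+\Delta\kappa^{-2})$.
\end{lemma}

\begin{proof}
We use the following fact. Let $l\le\min\{k,t'\}$, and condition on all step lengths except $a_{t'-l+1},\dots,a_{t'}$. Then $s_{t'}$ falls in any given set of diameter $C\Delta$ with probability at most $C(\Delta/\kappa)^l$. Indeed, by Lemma~\ref{lem:bilip} the $l$ free step lengths must lie in a cube of side $C\Delta$, and they are independent with densities at most $1/\kappa$.

Round $a'$ to a grid of at most $C/\Delta$ points, at the cost of replacing $\Delta$ by $C\Delta$ in the definition of a collision. Fix a grid point $a'$ and a pair $(t,u)$.

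\textbf{Case 1: $u\ge t$.} Here $\Psi_{a'}(s_u)=F(s_t)$, where $F$ is $\frac12$-Lipschitz and is determined by $a'$ and the step lengths after time $t$. The set $\{s:\norm{F(s)-s}\le C\Delta\}$ has diameter $O(\Delta)$. Apply the fact with $t'=t$ and $l=k$.

\textbf{Case 2: $k\le u\le t-2$.} Here $s_t=F(s_u)$, where $F$ is a composition of at least two steps and is determined by the step lengths after time $u$. Coordinate $j$ of $\Psi_{a'}(s)-F(s)$ depends only on $\{s\}_j$. By \eqref{eq:der}, its derivative is at least $\rho_j^2/M-(M\rho_j^2)^2\ge\rho_j^2/(2M)$. So $\{s:\norm{\Psi_{a'}(s)-F(s)}\le C\Delta\}$ has diameter $O(\Delta)$. Apply the fact with $t'=u$ and $l=k$.

\textbf{Case 3: $u<k$.} Apply the fact with $t'=t$ and $l=\min\{k,t-u\}\ge2$. The conditioning fixes $s_u$, so $s_t$ must lie in a given ball of radius $C\Delta$. At most $k^2$ pairs have $l<k$.

Summing over pairs and grid points gives the bound $(C/\Delta)\big(T^2(\Delta/\kappa)^k+(\Delta/\kappa)^2\big)$.
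\end{proof}

\subsection{The Convex Set}

Set
\[
\gamma=c_0\,\beta\kappa^2T^{-2/(k-1)},
\]
where the constant $c_0\le1$ is chosen at the end. For $s\in J^k$, write $\theta(s)=(\theta(\{s\}_j))_j\in\R^{2k}$. This map is bi-Lipschitz, and $\norm{\theta(s)}^2=k$. Choose $\Omega\subset J^k$ so that $\theta(\Omega)$ is a maximal $\gamma$-separated subset of $\theta(J^k)$. By comparing volumes, $|\Omega|\le C\gamma^{-2k}$, and a ball of radius $3\gamma$ contains at most $C_0=7^{2k}$ points of $\theta(\Omega)$.

For $r=(r_j,r'_j)_{j\le k}$ and $\omega\in\Omega$, define
\[
p(r)=\Big(\frac{r_j+\rho_j}{2\rho_j},\frac{r'_j}{2\rho_j}\Big)_{j\le k},\qquad A_\omega(r)=\langle p(r),\theta(\omega)\rangle-k+2\gamma^2 .
\]
Each $A_\omega$ is affine and increasing in every entry of $r$. We have $p(\bar r(s))=\theta(s)$ for $s\in J^k$, and $\norm{p(r)}^2\le k$ on $G$. Therefore
\begin{equation}
\label{eq:cap}
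A_\omega(r)\le2\gamma^2-\tfrac12\norm{p(r)-\theta(\omega)}^2\quad\text{for }r\in G,\ \text{ with equality on }\bar r(J^k).
\end{equation}

Let $R=\lceil\log_2(3|\Omega|/\beta)\rceil$ and $N=2C_0T$. Draw independent uniformly random functions $h_1,\dots,h_R:\Omega\to[N]$. These are the only randomness of the recorder. A \emph{register} is a pair $z\in[R]\times[N]$, and $\omega$ \emph{uses} the $R$ registers $(i,h_i(\omega))$. Put $\tau=c_1/\sqrt R$ and $\zeta=\tau\gamma^2/4$, where the constant $c_1\le1$ is chosen in Lemma~\ref{lem:track}. Define
\[
\phi_z(r)=\tau\max\big(\{0\}\cup\{A_\omega(r):\omega\text{ uses }z\}\big),\qquad
\calK_0=\big\{(r,x)\in G\times\R^{RN}:\phi_z(r)\le\{x\}_z\le1\text{ for all }z\big\}.
\]
Each $\phi_z$ is convex and nondecreasing, with values in $[0,8\zeta]$ on $G$. Also $10\zeta\le1$. The set $\calK_0$ is compact and convex, and it is closed under decreasing the entries of $r$ within $[0,\infty)$.

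Let $m=\lceil C_2T\zeta^{-2}\ln(TRN/\beta)\rceil$ for a large constant $C_2$. Split $w\in\R^{2km+RN}$ into blocks $v_1,\dots,v_{2k}\in\R^m$ and a remainder $v_0\in\R^{RN}$. Define
\[
\red(w)=m^{-1/2}\big(\norm{v_1},\dots,\norm{v_{2k}},v_0\big),\qquad \calK=\{w:\red(w)\in\calK_0\}.
\]
By the properties of $\calK_0$ and the triangle inequality, $\calK$ is compact and convex. Moreover $\norm{w-w'}\ge\sqrt m\norm{\red(w)-\red(w')}$, with equality when corresponding blocks point in the same direction. Hence
\begin{equation}
\label{eq:red}
\red(\Pi_\calK w)=\Pi_{\calK_0}(\red w).
\end{equation}

\subsection{The Walk Follows the Ideal Orbit}

For $t\ge1$, write $\red(w_t)=(r_t,x_t)$. By convention, set $r_0=\bar r(*)$ and $x_0=0$. Let $\chi_1$ be the register part of $m^{-1/2}(w_0+a_1Z_1)$. For $t\ge2$, let $\chi_t$ be the register part of $m^{-1/2}a_tZ_t$. Let $\tilde r_t$ be the vector of normalized block norms of $w_{t-1}+a_tZ_t$. By \eqref{eq:red},
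\[
(r_t,x_t)=\Pi_{\calK_0}(\tilde r_t,\tilde x_t),\qquad\text{where }\tilde x_t=x_{t-1}+\chi_t .
\]
Let $\mathcal E$ be the event that both of the following hold.
\begin{itemize}
\item For all $t$, each entry of $\tilde r_t$ is within $\zeta$ of the same entry of the kick of $r_{t-1}$ by $a_t$.
\item For every register $z$, the sum of $\{\chi_t\}_z$ over any interval of times has absolute value at most $\zeta$.
\end{itemize}
Condition on $a$ and on the hash functions. The first item consists of $2kT$ inequalities, each covered by Lemma~\ref{lem:gauss} given the past. For $t=1$ we apply that lemma with $u=0$ and scale $\sqrt{\sigma^2+a_1^2}$. The second item concerns at most $RNT^2$ centred Gaussians, each of variance at most $(9T+\sigma^2)/m$. A union bound gives $\PP[\mathcal E]\ge1-\beta/3$ when $C_2$ is large enough.

\begin{lemma}
\label{lem:track}
If $c_1$ is small enough, then on $\mathcal E$, for all $1\le t\le T$ and all $z$,
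\[
\norm{p(r_t)-\theta(s_t)}\le\frac{\gamma^2}{2\sqrt k},\qquad\quad\Big|\{x_T\}_z-\max_{1\le u\le T}\phi_z(r_u)\Big|\le\zeta .
\]
\end{lemma}

\begin{proof}
As long as all entries of $\tilde x_t$ are at most $1$, the projection satisfies $\{x_t\}_z=\max\{\{\tilde x_t\}_z,\phi_z(r_t)\}$. Unrolling this gives
\[
\{x_t\}_z=\max_{0\le u\le t}\Big(\phi_z(r_u)+\sum_{u<t'\le t}\{\chi_{t'}\}_z\Big),
\]
where $\phi_z(r_0)$ is read as $0$. So $\{x_t\}_z\in[0,9\zeta]$ and $\{\tilde x_{t+1}\}_z\in[-\zeta,10\zeta]$. The same range holds for $\tilde x_1=\chi_1$. By induction the formula holds for all $t$, and the second claim follows.

For the first claim, minimize over the registers first. This shows that $r_t$ minimizes
\[
\norm{r-\tilde r_t}^2+\sum_z\big(\phi_z(r)-\{\tilde x_t\}_z\big)_+^2\qquad\text{over }r\in G .
\]
Let $r^\circ=\Pi_G(\tilde r_t)$. The projection inequality for $G$ and the minimality of $r_t$ give
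\[
\norm{r_t-r^\circ}^2\le\norm{r_t-\tilde r_t}^2-\norm{r^\circ-\tilde r_t}^2\le\sum_z\Big[\big(\phi_z(r^\circ)-\{\tilde x_t\}_z\big)_+^2-\big(\phi_z(r_t)-\{\tilde x_t\}_z\big)_+^2\Big].
\]
A term with $\phi_z(r^\circ)=0$ is nonpositive, because $\phi_z(r_t)\ge0$. By \eqref{eq:cap}, at most $C_0$ points $\omega$ have $A_\omega(r^\circ)>0$. So at most $C_0R$ terms remain, and each is at most $(9\zeta)^2$. Hence
\[
\norm{r_t-Q_{a_t}(r_{t-1})}\le9\zeta\sqrt{C_0R}+\zeta\sqrt{2k}\le Cc_1\gamma^2 .
\]
Now use \eqref{eq:conj}, the equality $r_0=\bar r(s_0)$, and the fact that $Q_a$ is $\frac12$-Lipschitz on $G$. Summing a geometric series gives $\norm{r_t-\bar r(s_t)}\le Cc_1\gamma^2$. Since $p$ is $C$-Lipschitz, the first claim holds for small $c_1$.
\end{proof}

\subsection{The Decoder}

Call $\omega\in\Omega$ \emph{marked} if $\{x_T\}_z>2\zeta$ for every register $z$ that it uses. Let
\[
V=\{\omega\in\Omega:\norm{\theta(\omega)-\theta(s_t)}\le3\gamma\text{ for some }1\le t\le T\}.
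\]
Then $|V|\le C_0T=N/2$. The set $V$ depends only on $a$, so it is independent of the hash functions. Given $a$, a point $\omega\notin V$ shares all of its $R$ registers with points of $V$ with probability at most $2^{-R}$. So with probability at least $1-\beta/3$, every $\omega\notin V$ uses a register that no point of $V$ uses. Assume this event and $\mathcal E$.

By \eqref{eq:cap} and Lemma~\ref{lem:track},
\[
\Big|A_\omega(r_t)-\big(2\gamma^2-\tfrac12\norm{\theta(s_t)-\theta(\omega)}^2\big)\Big|\le\gamma^2/2 .
\]
If $\norm{\theta(s_t)-\theta(\omega)}\le\gamma$ for some $t$, then $A_\omega(r_t)\ge\gamma^2$. All registers of $\omega$ then end at $3\zeta$ or above, so $\omega$ is marked. If $\omega\notin V$, then $A_\omega(r_t)<0$ for all $t$. A register used by no point of $V$ therefore ends at $\zeta$ or below, so no point outside $V$ is marked.

Since $\theta$ is bi-Lipschitz, there is a constant $C_1$ with the following properties.
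\begin{itemize}
\item Every $s_t$ with $1\le t\le T$ is within $C_1\gamma$ of a marked point.
\item Every marked point is within $C_1\gamma$ of some $s_u$ with $1\le u\le T$.
\item The point $\hat s_T\in\Omega$ minimizing $\norm{\theta(\hat s_T)-p(r_T)}$ is within $C_1\gamma$ of $s_T$.
\end{itemize}
Put $\Delta=4C_1\gamma$. For small $c_0$ we have $\Delta\le\kappa$, and by Lemma~\ref{lem:coll} there is no $\Delta$-collision with probability at least $1-Cc_0\beta\ge1-\beta/3$. Assume this event as well.

For $t=T,T-1,\dots,k+1$, the decoder chooses a marked point $\hat s_{t-1}$ and a value $\hat a_t\in I$ that minimize $\norm{\Psi_{\hat a_t}(\hat s_{t-1})-\hat s_t}$. Suppose inductively that $\norm{\hat s_t-s_t}\le C_1\gamma$. Trying $a_t$ and a marked point near $s_{t-1}$ shows that the minimum is at most $2C_1\gamma$. The chosen point $\hat s_{t-1}$ is within $C_1\gamma$ of some $s_u$, so
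\[
\norm{\Psi_{\hat a_t}(s_u)-s_t}\le4C_1\gamma=\Delta .
\]
There is no collision, so $u=t-1$. This continues the induction, and Lemma~\ref{lem:bilip} with $l=1$ gives $|\hat a_t-a_t|\le C\gamma$.

Finally let $l=\min\{k,T\}$, and choose $(\hat a_1,\dots,\hat a_l)$ to minimize $\norm{\Psi_v(*)-\hat s_l}$ over $v\in I^l$. The minimizer satisfies $\norm{\Psi_v(*)-s_l}\le2C_1\gamma$, so by Lemma~\ref{lem:bilip} these estimates also have error at most $C\gamma$. None of the other constants depends on $c_0$, so we may choose $c_0$ small enough that $C\gamma\le\kappa$. The three events that we assumed hold together with probability at least $1-\beta$.

It remains to count dimensions. We have $R=O(\ln(1/\gamma))$ and $\zeta^{-2}=O(R\gamma^{-4})$, so
\[
2km+RN\le C\,T\gamma^{-4}\ln^2(T/\gamma)\le C\,T^{1+8/(k-1)}\beta^{-4}\kappa^{-8}\ln^2\frac{T}{\kappa\beta}\le C\,T^{1+\lambda}(\kappa\beta)^{-9}.
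\]
For larger $d$, take the product of $\calK$ with a cube and ignore the extra coordinates. \qed

\end{document}
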